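# A Short Proof of Convergence for Cache-Enabled Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CacheFL is a variant of Federated Averaging in which some clients begin each iteration from a cached global model that is one iteration old. The main theorem of Liu, Su, Joe-Wong, Ioannidis, Yeh, and Siew (MobiHoc 2023) bounds its error on smooth convex problems. We give a short, self-contained proof of this theorem that never estimates the disagreement between local models. Each client is assigned a virtual trajectory, shifted so that its time average is exactly the point at which the error is measured. One descent inequality, one triangle-inequality estimate, and Jensen's inequality then give the result. The proof covers every client partition and the full range of learning rates. It also yields smaller constants and needs no bound on gradient dissimilarity.

## CCS CONCEPTS

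• **Computing methodologies** → **Machine learning**; *Distributed algorithms*.

## KEYWORDS

Federated learning, caching, stale models, convergence analysis

## 1 INTRODUCTION

In federated learning (FL), clients train a common model by alternating local gradient steps with averaging at a server [6]. Since the server waits for every client, the slowest one sets the pace. Liu et al. [5] shorten this wait with *CacheFL*, in which selected clients start from a cached copy of the previous global model. Their main result [5, Theorem 1] quantifies the cost. If these clients hold a fraction $d_{\rm cache}$ of the data, the squared initial distance in the convergence bound is multiplied by $1+d_{\rm cache}$.

The difficult part of their argument is to bound the *consensus error*, the mean squared distance of the local models from their average. This takes a second-moment recursion over local steps, based on monotonicity of gradients, Young's inequality, and a dissimilarity assumption. Caching prevents the error from resetting at aggregation, so a further recursion over iterations is needed. The resulting estimate [5, Eq. (34)] diverges as $d_{\rm cache}\to1$, although the stated theorem has no such factor.

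In this work, we bypass the consensus error. The theorem concerns a time average, so it is enough for the clients to agree *on average over time*. In such an average staleness nearly cancels. One group of clients starts from $\mathbf w^0,\mathbf w^1,\dots,\mathbf w^{T-1}$ and the other from $\mathbf w^0,\mathbf w^0,\dots,\mathbf w^{T-2}$, and the two sums differ only by $\mathbf w^{T-1}-\mathbf w^0$.

**Contributions.**

- We prove *both bounds of [5, Theorem 1]* for all $d_{\rm cache}\in[0,1]$, with smaller constants and one assumption fewer. No external convergence result is used.
- We replace the consensus-error analysis by an *explicit choice of one vector per client*, whose size is bounded by the triangle inequality.
- We show that another choice of these vectors gives, in a few lines, a guarantee *without bounded gradients*.

**Organization.** Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 derives the theorem from two lemmas, and Section 5 concludes. Both lemmas are proved in full in Appendix A.

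## 2 RELATED WORK

**Analyses through the consensus error.** The usual analysis of Federated Averaging follows the average of the local models and bounds their deviation from it [2, 4, 11, 13]. Recent sharper results keep this structure [10]. Liu et al. [5] adapt the arguments of [2, 13] to caching, and we know of no other proof of their theorem. We retain the standard one-step inequality used in [5, 13]. The telescoping sum that produces $1+d_{\rm cache}$ is also taken from [5].

**Shifted reference points.** The closest ideas to ours measure progress against shifted copies of the minimizer. Mishchenko, Iutzeler, and Malick [7] handle delays in this way, with one reference point per worker. Mishchenko, Khaled, and Richtárik [8, 9] analyze random reshuffling, including a federated version, with reference points that move during an epoch. Our virtual trajectories can be read as such moving reference points. In those works the shifts come from gradients at the minimizer, whereas ours depend on the entire run.

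**Zero-sum corrections.** SCAFFOLD [3] and the shifted methods of [2] add corrections with zero sum to the local gradients. Tovmasyan et al. [12] analyze SCAFFOLD by applying a descent bound to each corrected client and then averaging. Our corrections have the same form but exist only in the proof. Fixing a multiplier after averaging is familiar from primal-dual analysis [1]. The step that we have not seen elsewhere is to choose the corrections so that all clients have the same time average.

## 3 CACHE-ENABLED LEARNING

This section recalls the setting of [5].

### 3.1 Federated Learning Problem

Each client $k$ in a finite set $\mathcal K$ has a cost $F_k$ and a data fraction $d_k>0$, with $\sum_k d_k=1$. The objective $F=\sum_k d_kF_k$ has a minimizer $\mathbf w^*$. A fixed subset $\mathcal K_{\rm cache}\subseteq\mathcal K$ uses the cache. Given an initial model $\mathbf w^0$, put

$$c=d_{\rm cache}=\sum_{k\in\mathcal K_{\rm cache}}d_k,\qquad d_{\rm sq}=\sum_k d_k^2,\qquad \Delta=\sqrt{1+c}\,\|\mathbf w^0-\mathbf w^*\|.$$

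A bar denotes the weighted mean over clients, $\bar{\mathbf x}=\sum_kd_k\mathbf x_k$.

### 3.2 CacheFL Algorithm

Let $n\ge1$ be the number of local steps ($\tau_{\max}$ in [5]), let $\eta$ be the learning rate, and set $\mathbf w^{-1}=\mathbf w^0$. Iteration $t=0,\dots,T-1$ has three stages.

**Initialization.** Client $k$ sets $\mathbf w_k^{(t,0)}=\mathbf w^{t-1}$ if $k\in\mathcal K_{\rm cache}$, and $\mathbf w_k^{(t,0)}=\mathbf w^t$ otherwise.

**Local updates.** For $\tau=0,\dots,n-1$, it draws a stochastic gradient $\mathbf g_k^{(t,\tau)}$ and sets $\mathbf w_k^{(t,\tau+1)}=\mathbf w_k^{(t,\tau)}-\eta\mathbf g_k^{(t,\tau)}$.

**Aggregation.** The server sets $\mathbf w^{t+1}=\bar{\mathbf w}^{(t,n)}$.

The error is measured at the time average $\hat{\mathbf w}$ (written $\overline{\mathbf w}^T$ in [5]):

$$\hat{\mathbf w}=\operatorname{Avg}\bar{\mathbf w}^{(t,\tau)},\qquad\text{where}\quad \operatorname{Avg}=\frac1{nT}\sum_{t=0}^{T-1}\sum_{\tau=1}^{n}.$$

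## 4 CONVERGENCE ANALYSIS OF CACHEFL

### 4.1 Assumptions

We use the assumptions of [5], with the same numbering.

(i) All clients take part in all iterations.

(ii) The objective is $F=\sum_kd_kF_k$.

(iii) Each $F_k$ is convex and $L$-smooth:
$$0\le F_k(\mathbf y)-F_k(\mathbf w)-\langle\nabla F_k(\mathbf w),\mathbf y-\mathbf w\rangle\le\tfrac L2\|\mathbf y-\mathbf w\|^2 .$$

(iv) Given the history before step $(t,\tau)$, the errors $\boldsymbol\xi_k^{(t,\tau)}=\mathbf g_k^{(t,\tau)}-\nabla F_k(\mathbf w_k^{(t,\tau)})$ have mean zero and are independent across clients. Moreover, $\mathbb E\|\boldsymbol\xi_k^{(t,\tau)}\|^2\le\sigma^2$.

(v) Along the iterates, $\mathbb E\|\mathbf g_k^{(t,\tau)}\|^2\le G^2$.

(vi) For all $\mathbf w$, $\sum_kd_k\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2$.

The independence in (iv) comes from mini-batch sampling and is also used in [5, Eq. (31)]. Our proof of the main theorem does not use (vi).

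### 4.2 Theoretical Results

For a family $\mathbf x=(\mathbf x_k)$ of random vectors, define the norm $\|\mathbf x\|_d=(\sum_kd_k\mathbb E\|\mathbf x_k\|^2)^{1/2}$. A single vector is regarded as a constant family. Since $\|\mathbf x\|_d^2=\|\bar{\mathbf x}\|_d^2+\|\mathbf x-\bar{\mathbf x}\|_d^2$,

$$\|\bar{\mathbf x}\|_d\le\|\mathbf x\|_d\qquad\text{and}\qquad\|\mathbf x-\bar{\mathbf x}\|_d\le\|\mathbf x\|_d.\tag{1}$$

Let $\nu=\max_{t,\tau}\|\boldsymbol\xi^{(t,\tau)}\|_d\le\sigma$. At every step, (iv) gives $\mathbb E\|\mathbf g_k\|^2=\mathbb E\|\nabla F_k(\mathbf w_k)\|^2+\mathbb E\|\boldsymbol\xi_k\|^2$. Hence (v) implies

$$\nu\le G\qquad\text{and}\qquad\mathbb E\|\nabla F_k(\mathbf w_k^{(t,\tau)})\|^2\le G^2.\tag{2}$$

Call a family $\mathbf h=(\mathbf h_k)$ a *shift* if $\bar{\mathbf h}=0$ and $\|\mathbf h\|_d<\infty$. A shift may depend on the entire run. It defines the *virtual trajectories*

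$$\mathbf y_k^{(t,\tau)}=\mathbf w_k^{(t,0)}-\eta\sum_{i=0}^{\tau-1}\Big(\nabla F_k(\mathbf w_k^{(t,i)})+\bar{\boldsymbol\xi}^{(t,i)}+\mathbf h_k\Big).\tag{3}$$

Thus each client's noise is replaced by the mean noise, and a constant is added to its gradients. Neither change affects the mean over clients:

$$\bar{\mathbf y}^{(t,\tau)}=\bar{\mathbf w}^{(t,\tau)}.\tag{4}$$

The first lemma is the usual gradient descent estimate, applied to each virtual trajectory.

**Lemma 1.** *Assume (i)–(iv) and $0<\eta\le\frac1{4L}$. For every shift $\mathbf h$,*

$$\begin{aligned}&\mathbb E\operatorname{Avg}\sum_kd_k\Big[F_k(\mathbf y_k^{(t,\tau)})+\langle\mathbf h_k,\mathbf y_k^{(t,\tau)}\rangle\Big]-F(\mathbf w^*)\\&\qquad\le\frac{\Delta^2}{2\eta nT}+\eta\sigma^2d_{\rm sq}+(n-1)\eta^2L\Big(\frac n3\|\mathbf h\|_d^2+\nu^2\Big).\end{aligned}\tag{5}$$

*Proof.* See Appendix A.1. □

The second lemma provides a small shift that makes all the time averages coincide.

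**Lemma 2.** *Under (i)–(v), there is a shift with $\|\mathbf h\|_d^2\le3G^2$ such that $\operatorname{Avg}\mathbf y_k^{(t,\tau)}=\hat{\mathbf w}$ for every client $k$.*

*Proof.* See Appendix A.2. □

The main theorem now follows from Jensen's inequality.

**Theorem 1.** *Assume (i)–(v) and $0<\eta\le\frac1{4L}$. For every client partition,*

$$\mathbb E F(\hat{\mathbf w})-F(\mathbf w^*)\le\frac{\Delta^2}{2\eta nT}+\eta\sigma^2d_{\rm sq}+(n^2-1)\eta^2LG^2.\tag{6}$$

*In particular, if $C=(TLG^2)^{1/3}$ and $\eta=\min\Big\{\frac1{4L},\frac{\Delta}{\sigma\sqrt{d_{\rm sq}nT}},\frac{\Delta^{2/3}}{nC}\Big\}$, then*

$$\mathbb E F(\hat{\mathbf w})-F(\mathbf w^*)\le\frac{2L\Delta^2}{nT}+\frac32\cdot\frac{d_{\rm sq}^{1/2}\sigma\Delta}{\sqrt{nT}}+\frac32\cdot\frac{L^{1/3}G^{2/3}\Delta^{4/3}}{T^{2/3}}.\tag{7}$$

*Proof.* Take the shift of Lemma 2. Jensen's inequality for each $F_k$ gives

$$\operatorname{Avg}\sum_kd_k\Big[F_k(\mathbf y_k^{(t,\tau)})+\langle\mathbf h_k,\mathbf y_k^{(t,\tau)}\rangle\Big]\ge\sum_kd_k\Big[F_k(\hat{\mathbf w})+\langle\mathbf h_k,\hat{\mathbf w}\rangle\Big]=F(\hat{\mathbf w}).$$

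Since $\frac n3\|\mathbf h\|_d^2+\nu^2\le(n+1)G^2$, Lemma 1 yields (6).

For (7), bound $1/\eta$ in the first term of (6) by the sum of the reciprocals of the three entries of the minimum. Bound $\eta$ in the second and third terms by the second and third entries, respectively. (An entry with zero denominator is omitted. If $\Delta=0$ makes $\eta=0$, all iterates equal $\mathbf w^*$.) □

**Discussion.** Theorem 1 contains both assertions of [5, Theorem 1].

- Bound (17) of [5] is (6) with $3\eta^2LG^2+2n\eta^2L\zeta^2$ added to the right side.
- Bound (18) of [5] is (7) with both constants $3/2$ raised to $2$ and two nonnegative terms added. The learning rate is the same, because the two additional entries in its minimum, $\Delta^{2/3}/(n^{2/3}C)$ and $\Delta^{2/3}/(n^{1/3}C)$, are at least $\Delta^{2/3}/(nC)$.

The proof also closes a gap in the original argument. Lemma 2 of [5] has the term $n^2\eta^2G^2$ with coefficient $1$. Its proof, ending at Eq. (34) there, obtains the coefficient $3c/(1-c)$, which exceeds $1$ for $c>1/4$. The same step replaces a geometric sum of size at least $\tau$ by $2$. We neither use nor prove that lemma. Theorem 1 shows that the convergence bounds stated in [5] hold regardless.

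**Unbounded gradients.** The following by-product of Lemma 1 uses (vi) in place of (v). It is not needed for Theorem 1.

**Theorem 2.** *Assume (i)–(iv), (vi), and $0<\eta\le\frac1{4L}$. Then*

$$\mathbb E F(\hat{\mathbf w})-F(\mathbf w^*)\le\frac{\Delta^2}{2\eta nT}+\eta\sigma^2d_{\rm sq}+(n-1)\eta^2L\Big(\frac n3\zeta^2+\sigma^2\Big).$$

*Proof.* See Appendix B. □

## 5 CONCLUSION

The convergence theorem for CacheFL follows from a per-client descent estimate once the clients' time averages are aligned. Staleness enters only through a telescoping sum and the single difference $\mathbf w^{T-1}-\mathbf w^0$. Like the original theorem, our result concerns convex costs and full participation. We have not treated client sampling.

## A PROOFS OF THE LEMMAS

All iterates are square-integrable, by (iv) and the Lipschitz continuity of $\nabla F_k$ implied by (iii). Hence every expectation below is finite.

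### A.1 Proof of Lemma 1

Fix $t$ and $0\le\tau<n$. Omit the superscript $(t,\tau)$ and write $+$ for $(t,\tau+1)$. The two sides of (iii) give

$$F_k(\mathbf y_k^+)-F_k(\mathbf w^*)\le\langle\nabla F_k(\mathbf w_k),\mathbf y_k^+-\mathbf w^*\rangle+\tfrac L2\|\mathbf y_k^+-\mathbf w_k\|^2.\tag{8}$$

By (3), $\nabla F_k(\mathbf w_k)+\bar{\boldsymbol\xi}+\mathbf h_k=(\mathbf y_k-\mathbf y_k^+)/\eta$. The inner product in (8) therefore equals

$$\frac{\|\mathbf y_k-\mathbf w^*\|^2-\|\mathbf y_k^+-\mathbf w^*\|^2-\|\mathbf y_k^+-\mathbf y_k\|^2}{2\eta}-\langle\bar{\boldsymbol\xi}+\mathbf h_k,\mathbf y_k^+-\mathbf w^*\rangle.$$

With $\mathbf s_k=\sum_{i<\tau}\boldsymbol\xi_k^{(t,i)}$, (3) also gives $\mathbf y_k^+-\mathbf w_k=(\mathbf y_k^+-\mathbf y_k)-\eta\tau\mathbf h_k+\eta(\mathbf s_k-\bar{\mathbf s})$. By convexity of $\|\cdot\|^2$ with weights $\frac14,\frac12,\frac14$, the last term of (8) is at most

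$$2L\|\mathbf y_k^+-\mathbf y_k\|^2+\eta^2L\big(\tau^2\|\mathbf h_k\|^2+2\|\mathbf s_k-\bar{\mathbf s}\|^2\big).$$

Since $2L\le\frac1{2\eta}$, the terms in $\|\mathbf y_k^+-\mathbf y_k\|^2$ can be discarded. Sum (8) with weights $d_k$ and take expectations. Using $\bar{\mathbf h}=0$, (1), and (4),

$$\begin{aligned}\mathbb E\sum_kd_k\big[F_k(\mathbf y_k^+)+\langle\mathbf h_k,\mathbf y_k^+\rangle\big]-F(\mathbf w^*)\le{}&\frac{\|\mathbf y-\mathbf w^*\|_d^2-\|\mathbf y^+-\mathbf w^*\|_d^2}{2\eta}\\&-\mathbb E\langle\bar{\boldsymbol\xi},\bar{\mathbf w}^+-\mathbf w^*\rangle+\eta^2L\big(\tau^2\|\mathbf h\|_d^2+2\|\mathbf s\|_d^2\big).\end{aligned}\tag{9}$$

The two noise terms do not involve $\mathbf h$, which is why the shift may depend on the future. The vector $\bar{\mathbf w}^++\eta\bar{\boldsymbol\xi}$ is determined before step $(t,\tau)$, and $\mathbf s_k$ is a sum of martingale differences. So (iv) gives

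$$-\mathbb E\langle\bar{\boldsymbol\xi},\bar{\mathbf w}^+-\mathbf w^*\rangle=\eta\,\mathbb E\|\bar{\boldsymbol\xi}\|^2\le\eta\sigma^2d_{\rm sq},\qquad\|\mathbf s\|_d^2\le\tau\nu^2.$$

Now average (9) over $0\le t<T$ and $0\le\tau<n$. The mean of $2\tau$ is $n-1$, and the mean of $\tau^2$ is at most $n(n-1)/3$. This accounts for the last two terms of (5).

For the first term, let $W_t=\mathbb E\|\mathbf w^t-\mathbf w^*\|^2$. The initialization gives $\|\mathbf y^{(t,0)}-\mathbf w^*\|_d^2=(1-c)W_t+cW_{t-1}$, while (1) and (4) give $\|\mathbf y^{(t,n)}-\mathbf w^*\|_d^2\ge W_{t+1}$. The numerators in (9) thus sum to at most

$$\sum_{t=0}^{T-1}\big[(W_t+cW_{t-1})-(W_{t+1}+cW_t)\big]\le(1+c)W_0=\Delta^2.\qquad\square$$

### A.2 Proof of Lemma 2

Let $x_k\in\{0,1\}$ indicate whether $k\in\mathcal K_{\rm cache}$, so that $\bar x=c$. Put

$$\mathbf u=\frac{\mathbf w^{T-1}-\mathbf w^0}{\eta T},\qquad\mathbf p_k=\operatorname{Avg}\sum_{i<\tau}\nabla F_k(\mathbf w_k^{(t,i)}).$$

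The starting points satisfy $\operatorname{Avg}\mathbf w_k^{(t,0)}=\operatorname{Avg}\mathbf w^t-\eta x_k\mathbf u$. Averaging (3) therefore gives

$$\operatorname{Avg}\mathbf y_k^{(t,\tau)}=\mathbf z-\eta\Big(x_k\mathbf u+\mathbf p_k+\frac{n+1}2\mathbf h_k\Big),$$

where $\mathbf z$ does not depend on $k$. Choose

$$\mathbf h_k=-\frac2{n+1}\big((x_k-c)\mathbf u+\mathbf p_k-\bar{\mathbf p}\big).\tag{10}$$

Then $\bar{\mathbf h}=0$ and all clients have the same time average. By (4), this common value is $\hat{\mathbf w}$.

It remains to bound (10). By (1), (2), and the triangle inequality, $\|\mathbf p-\bar{\mathbf p}\|_d\le\|\mathbf p\|_d\le\frac{n+1}2G$. Next, $\mathbf w^{t+1}=(1-c)\mathbf w^t+c\,\mathbf w^{t-1}-\eta\sum_{\tau<n}\bar{\mathbf g}^{(t,\tau)}$, so $\rho_t=\|\mathbf w^t-\mathbf w^0\|_d$ satisfies

$$\rho_{t+1}\le(1-c)\rho_t+c\rho_{t-1}+\eta nG,\qquad\rho_{-1}=\rho_0=0.$$

The sequence $(t+1)\eta nG/(1+c)$ satisfies this recursion with equality and is nonnegative at $t=-1,0$. By induction it bounds $\rho_t$, and hence $\|\mathbf u\|_d\le nG/(1+c)$.

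Finally, $\sum_kd_k(x_k-c)^2=c(1-c)$, and $(1+c)^2-8c(1-c)=(1-3c)^2\ge0$. Therefore

$$\|\mathbf h\|_d\le\frac{2\sqrt{c(1-c)}}{1+c}\,G+G\le\Big(\frac1{\sqrt2}+1\Big)G\le\sqrt3\,G.\qquad\square$$

## B UNBOUNDED GRADIENTS

To prove Theorem 2, take $\mathbf h_k=\nabla F(\hat{\mathbf w})-\nabla F_k(\hat{\mathbf w})$. This is a shift, and $\|\mathbf h\|_d\le\zeta$ by (vi). By convexity, for every $\mathbf y$,

$$F_k(\mathbf y)+\langle\mathbf h_k,\mathbf y\rangle\ge F_k(\hat{\mathbf w})+\langle\mathbf h_k,\hat{\mathbf w}\rangle+\langle\nabla F(\hat{\mathbf w}),\mathbf y-\hat{\mathbf w}\rangle.$$

Set $\mathbf y=\mathbf y_k^{(t,\tau)}$ and apply $\operatorname{Avg}\sum_kd_k$. By $\bar{\mathbf h}=0$ and (4), the right side becomes $F(\hat{\mathbf w})$. Lemma 1 and $\nu\le\sigma$ complete the proof. □
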